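# Bregman One Class Clustering with Half the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

One Class Clustering selects the $s$ out of $n$ points that have the smallest average Bregman divergence from a center. Gupta and Ghosh proved that trying every data point as the center gives an approximation ratio of $1+\kappa$, where $\kappa=u/l$ is the ratio of the curvature bounds of the divergence. To reach a ratio of $1+\epsilon$, the best method we know of examines about $n^{\kappa/\epsilon}$ sample means. In this paper we present a randomized algorithm that needs only $n^{\kappa/(2\epsilon)+O(1)}$ centers, roughly the square root of that number. The improvement holds in every dimension and includes Squared Euclidean distance. It follows from a construction of $\epsilon$-approximate centroid sets of size $n^{1/(2\epsilon)+O(1)}$, and we show that such sets can require $n^{1/(e\epsilon)}$ points. We also improve the guarantee deterministically at essentially the original running time, to $1+\sqrt\kappa$ in general and to $1.98$ for Squared Euclidean distance. Finally, when the divergence is given by an oracle and $\kappa\ge2$, we determine the best possible exponent up to constants.

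## 1 Introduction

Many datasets contain one small coherent group of points inside a large unstructured background. One Class Clustering models the search for this group: given $n$ points and a size $s$, it asks for the $s$ points that lie closest to a common center on average. For Squared Euclidean distance this is the problem of finding a subset of minimum variance, which is strongly NP-hard in high dimension (see [She21]).

Gupta and Ghosh [GG05, GG06] proposed a global search called HOCC, which tries every data point as the center and keeps its $s$ closest points. For a Bregman divergence with $l\le\phi''\le u$, they proved that HOCC is within a factor $1+\kappa$ of the optimum, where $\kappa=u/l$ [GG06, Proposition 10.2]. For Squared Euclidean distance the factor is 2.

The standard way to do better is to try the means of $t$ data points, which gives $1+\kappa/t$ [IKI94, ABS10]. However, all $t$ points must come from the unknown cluster. This takes $n^t$ candidates by enumeration, or about $(n/s)^t$ by sampling.

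We show that about half of these samples can be replaced by a single *soft mean* of the whole dataset, computed around a noisy seed. The remaining samples are drawn using the weights of that soft mean. An accurate soft mean can be a rare event. But the rarer it is, the more its weights favor the cluster, and so the accuracy of the soft mean is paid for by cheaper samples.

### 1.1 Contributions

1. **Main result.** For every integer $t\ge1$, our algorithm Soft-HOCC returns exactly $s$ points with ratio $1+\kappa/(2t)$, using about $(n/s)^{t+2}$ linear-time trials (Proposition 3.4). Plain sampling uses about $(n/s)^{2t}$ trials for this guarantee.

2. We construct $\epsilon$-approximate centroid sets of size $n^{1/(2\epsilon)+O(1)}$ (Corollary 3.5). The constant $1/2$ cannot be lowered below $1/e$ (Proposition 5.2).

3. We show that HOCC itself has ratio $1+\sqrt\kappa$ (Proposition 4.1). For Squared Euclidean distance we obtain ratio $1.98$ deterministically in $O(n^2(d+\log^2n))$ time, where $d$ is the dimension (Proposition 4.2).

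4. For a divergence given by an oracle and $\kappa\ge2$, we show that the best exponent of $n$ in the time needed for ratio $\alpha$ is $\Theta\big(1+\frac{\kappa}{\alpha(\alpha-1)}\big)$ (Propositions 4.1 and 5.3). The lower bound is unconditional.

Regarding notation, calligraphic letters denote sets, and the data are $\mathcal X=\{x_i\}_{i=1}^n\subset\mathbb R^d$. Repeated points count separately. Norms are Euclidean. The *variance* of a set with mean $\mu$ is the average of $\|x-\mu\|^2$ over the set.

## 2 Background

### 2.1 Bregman divergences and the One Class cost

**Bregman Divergences:** Let $\phi$ be twice continuously differentiable, with $lI\preceq\nabla^2\phi\preceq uI$ on a convex set containing $\mathcal X$ and $l>0$. Its divergence is $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. Scaling $\phi$ does not change any ratio, so we take $l=2$. Then

$$\|x-y\|^2\le D_\phi(x,y)\le\kappa\|x-y\|^2. \tag{1}$$

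**Cost Function:** The cost of a set $\mathcal G$ with center $c$ is $Q_{one}(\mathcal G,c)=\frac1{|\mathcal G|}\sum_{x\in\mathcal G}D_\phi(x,c)$.

**Problem Definition:** *Given $s$, find $\mathcal G\subseteq\mathcal X$ of size $s$ and a center $c$ that minimize $Q_{one}$.*

We write $Q^*$ for the minimum. For a fixed center, the best set consists of the $s$ points of smallest divergence. For a fixed set, the best center is its mean, by the following identity.

**Theorem 2.1.** [BMDG05]: *If $\mathcal G$ has mean $\mu$, then $Q_{one}(\mathcal G,c)=Q_{one}(\mathcal G,\mu)+D_\phi(\mu,c)$ for every center $c$.*

Running times count real arithmetic operations, exponentials, and uniform or Gaussian draws. Evaluating $\phi$ or $\nabla\phi$ costs $O(d)$.

### 2.2 Approximating a mean by samples

The mean of $t$ independent samples from a set of variance $V$ has expected squared error $V/t$. This is Maurey's argument [Pis81]. It was used for clustering by Inaba, Katoh and Imai [IKI94], and for divergences satisfying (1) by Ackermann, Blömer and Sohler [ABS10]. It is tight for plain averages. If the data are orthonormal, every average of $t$ data points has squared distance at least $1/t-1/s$ from the mean of an $s$-subset.

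Adapting a term of Matoušek [Mat00], we call a list an *$\epsilon$-approximate centroid set* if every nonempty subset of $\mathcal X$, with mean $\mu$ and variance $V$, has a list point $c$ with $\|c-\mu\|^2\le\epsilon V$. Sample means give such a list of size $n^{\lceil1/\epsilon\rceil}$.

### 2.3 Approximation schemes with outliers

For the minimum variance problem, Shenmaier [She12] gave a scheme with running time $O(n^{2/\epsilon+1}(9/\epsilon)^{3/\epsilon}d)$. For $k$ clusters, Zhang, Huang and Feng [ZHF24] obtained time $n^2d((k+n-s)/\epsilon)^{O(k/\epsilon)}$. The reduction of Agrawal et al. [AISX22] is exponential in the number $n-s$ of outliers. When one cluster holds a small part of the data, the sampling bound of Section 2.2 has the smallest exponent known to us, and we use it as the baseline.

## 3 Global Search with a Noisy Seed: Soft-HOCC

### 3.1 The algorithm

Algorithm 1 produces one candidate center. Lines 2 and 3 form a single Gaussian mean-shift step from a perturbed data point.

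> **Algorithm 1** One trial of Soft-HOCC
>
> **Input:** Data $\mathcal X$, an integer $j\ge2$, a number $T>0$.
> **Output:** A center $c$ in the convex hull of $\mathcal X$.
>
> 1. Draw $\tau$ uniformly from $(0,T]$, a uniform data point $x$, and a standard Gaussian vector $g$. Set $y=x+g/\sqrt\tau$.
> 2. Compute probabilities $\nu(x_i)$ proportional to $\exp(-\tau\|x_i-y\|^2/2)$.
> 3. Set $m=\sum_i\nu(x_i)\,x_i$.
> 4. Independently draw $z_1,\dots,z_{j-1}$ from $\nu$, and $z_j$ uniformly from $\mathcal X$.
> 5. Return $c=\big((j-1)m+z_1+\dots+z_j\big)/(2j-1)$.

The weights $\nu$ are those of Eldan's stochastic localization [Eld13], in the Gaussian channel form of [EM22]. Equation 3 below is an identity of de Bruijn type; see [GSV05, VW19] for its relatives. Gaussian filtering combined with recentering also appears in data-dependent hashing [AR15], and stratified sampling was brought into Maurey's argument by Makovoz [Mak96]. Our contribution is to make one moment of $\nu$ control both the accuracy of $m$ and the cost of the samples.

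### 3.2 Success probability of one trial

**Proposition 3.1.** *Let $\mathcal C\subseteq\mathcal X$ have size $s$, mean $\mu$ and variance $V>0$. Put $N=n/s$, let $0<\delta\le1$, and suppose $TV\ge1+2\ln(N)/\delta$. Then Algorithm 1 satisfies*

$$\Pr\left[\|c-\mu\|^2\le\frac{(1+2\delta)V}{2j-1}\right]\ \ge\ \frac{\delta^2e^{-3j/2}}{9j^2\,TV}\;N^{-(j+1)}.$$

*Proof.* The algorithm commutes with translations, so assume $\mu=0$. We use Markov's inequality twice in the following form: a nonnegative variable with mean at most $(1+\delta)A$ is at most $(1+2\delta)A$ with probability at least $\delta/3$.

Define the geometric mean

$$G=\prod_{x\in\mathcal C}\big(s\,\nu(x)\big)^{1/s}.$$

By the AM–GM inequality, $G\le\nu(\mathcal C)\le1$. Let $\mathcal E$ be the event $(j-1)\|m\|^2\le(1+2\delta)V$. Both $G$ and $\mathcal E$ are determined by $(\tau,y)$. The proposition follows by combining the next two lemmas.

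**Lemma 3.2.** $\displaystyle E\big[G^j\,\mathbf 1_{\mathcal E}\big]\ge\frac{\delta\,e^{-j/2}}{3\,TV}\,N^{-j}.$

*Proof.* Fix $\tau$ and write $w=\tau y=\tau x+\sqrt\tau g$. Let

$$L_i=\exp\big(\langle w,x_i\rangle-\tau\|x_i\|^2/2\big),\qquad Z=\frac1n\sum_iL_i .$$

Then $\nu(x_i)=L_i/(nZ)$. Viewed as a function of $(\tau,w)$, $Z$ satisfies $\nabla_wZ=Zm$ and $(\partial_\tau+\frac12\Delta_w)Z=0$. Moreover, the law of $w$ has density $Z$ with respect to the Gaussian law $\mathcal N(0,\tau I)$. Write $E_\tau$ for expectation under the law of $w$, and $E^0_\tau$ for expectation under this Gaussian law.

Since $\mu=0$, the average of $\ln L_i$ over $\mathcal C$ is $-\tau V/2$. Hence $G=e^{-\tau V/2}/(NZ)$, and

$$\Phi(\tau):=E_\tau[G^j]=N^{-j}e^{-j\tau V/2}\,E^0_\tau[Z^{1-j}]. \tag{2}$$

We have $\Phi\le1$, and $\Phi$ extends continuously to $\Phi(0)=N^{-j}$.

The heat equation gives $\frac{d}{d\tau}E^0_\tau[f]=E^0_\tau[(\partial_\tau+\frac12\Delta_w)f]$. This applies to $f=Z^{1-j}$, because $f$ and its derivatives grow at most exponentially in $\|w\|$, uniformly for bounded $\tau$. By the chain rule,

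$$(\partial_\tau+\tfrac12\Delta_w)Z^{1-j}=\tfrac12j(j-1)Z^{1-j}\|m\|^2 .$$

Differentiating Equation 2 therefore gives

$$(\ln\Phi)'(\tau)=\frac j2\big((j-1)\,b(\tau)-V\big),\qquad b(\tau):=\frac{E_\tau[G^j\|m\|^2]}{\Phi(\tau)}. \tag{3}$$

Let $a\ge0$ be the first integer for which $\ln\Phi((a+1)/V)-\ln\Phi(a/V)\le j\delta/2$. Since $\ln\Phi$ starts at $-j\ln N$ and never exceeds 0, such an $a$ exists and $a\le2\ln(N)/\delta$. Thus the interval $J=[a/V,(a+1)/V]$ lies in $[0,T]$. It has two properties:

- We have $\Phi\ge e^{-j/2}N^{-j}$ throughout $J$, because $\Phi(a/V)\ge N^{-j}$ and $(\ln\Phi)'\ge-jV/2$.
- The average of $(j-1)b(\tau)$ over $J$ is at most $(1+\delta)V$, by integrating Equation 3.

Let $\widetilde P$ be the law under which $\tau$ is uniform on $J$ and, given $\tau$, the law of $w$ is reweighted by $G^j/\Phi(\tau)$. By the second property, $(j-1)\|m\|^2$ has mean at most $(1+\delta)V$ under $\widetilde P$. So $\widetilde P(\mathcal E)\ge\delta/3$. By the first property,

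$$E[G^j\mathbf 1_{\mathcal E}]\ge\frac1T\int_JE_\tau[G^j\mathbf 1_{\mathcal E}]\,d\tau\ge\frac{e^{-j/2}N^{-j}}{TV}\,\widetilde P(\mathcal E).\qquad\square$$

**Lemma 3.3.** *Conditional on any $(\tau,y)\in\mathcal E$, the event $\|c\|^2\le(1+2\delta)V/(2j-1)$ has probability at least $\delta e^{-j}G^j/(3j^2N)$.*

*Proof.* Sort $\mathcal C$ by decreasing $\nu$. Cut the uniform distribution on $\mathcal C$ into $j$ consecutive parts of equal mass, splitting a point where necessary. Normalize these parts to distributions $P_1,\dots,P_j$. Then $\sum_aP_a(x)=j/s$ for each $x\in\mathcal C$.

Let $G_a$ be the geometric mean of $s\nu(x)$ under $P_a$. Then $\prod_aG_a=G^j$. Also $G_1\le E_{P_1}[s\nu(x)]\le j$. By the sorting, every $x$ in the support of $P_a$ has $s\nu(x)\ge G_{a+1}$, for $a<j$.

Define a reference law $S$ for $(z_1,\dots,z_j)$. Draw one point independently from each $P_a$, keep the last one as $z_j$, and put the other $j-1$ in uniformly random order. For any tuple $z$,

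$$S(z)\le\frac{P_j(z_j)}{(j-1)!}\prod_{i<j}\sum_aP_a(z_i)\le\frac{(j/s)^j}{(j-1)!}.$$

If $S(z)>0$, then the probability that the algorithm draws $z$ is

$$\frac1n\prod_{i<j}\nu(z_i)\ \ge\ \frac{G_2\cdots G_j}{n\,s^{j-1}}\ \ge\ \frac{G^j}{j\,n\,s^{j-1}}\ \ge\ \frac{e^{-j}G^j}{j^2N}\,S(z). \tag{4}$$

The last step uses $(j-1)!\ge j^{j-1}e^{-j}$.

Under $S$, the sum $z_1+\dots+z_j$ has mean $j\mu=0$. Its second moment is the sum of the variances of the $P_a$, which is at most $jV$. Since $m$ is fixed and $\mathcal E$ holds,

$$E_S\|c\|^2\le\frac{(j-1)(1+2\delta)V+jV}{(2j-1)^2}\le\frac{(1+\delta)V}{2j-1}.$$

The required event thus has $S$-probability at least $\delta/3$. Inequality 4 transfers this bound to the algorithm. This proves the lemma, and with it Proposition 3.1. □

### 3.3 Optimality bound

Soft-HOCC first estimates the scale of the data. It then repeats Algorithm 1, evaluates every candidate on its $s$ points of smallest divergence, and returns the best solution.

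**Proposition 3.4. Optimality bound for $Q_{one}$ using Soft-HOCC:** *For every integer $t\ge1$, with probability at least $2/3$, Soft-HOCC returns exactly $s$ points of cost at most*

$$\Big(1+\frac{\kappa}{2t}\Big)Q^*$$

*in time $2^{O(t)}\,\kappa\,(n/s)^{t+2}\,nd\,\log(2n/s)$. In particular, for fixed $\kappa$ and $\epsilon$, ratio $1+\epsilon$ is achieved in time $n^{\kappa/(2\epsilon)+O(1)}d$.*

*Proof.* Let $\mathcal C$ be an optimal cluster, with mean $\mu$ and variance $V$. Let $V_0$ be the smallest variance of any $s$-subset. Inequality 1 gives $V_0\le V\le Q^*\le\kappa V_0$.

To estimate the scale, draw $\lceil6n/s\rceil$ uniform data points. For each, compute the average squared distance to its $s$ nearest data points, and let $\widehat V$ be the smallest value. Always $\widehat V\ge V_0$. At least half the points of a minimum variance set lie within squared distance $2V_0$ of its mean, and drawing any of them gives $\widehat V\le3V_0$. This happens with probability at least $1-e^{-3}$, and we assume it from now on. If $\widehat V=0$, we have found $s$ coincident points and return them.

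Otherwise set

$$j=t+1,\qquad\delta=\frac1{4t},\qquad\Lambda=1+\frac{2\ln(n/s)}\delta,\qquad T=\frac{3\Lambda}{\widehat V}.$$

Then $\Lambda\le TV\le3\kappa\Lambda$ and $(1+2\delta)/(2j-1)=1/(2t)$. By Proposition 3.1, each trial gives $\|c-\mu\|^2\le V/(2t)$ with probability at least

$$p=\frac{\delta^2e^{-3j/2}}{27j^2\kappa\Lambda}\Big(\frac sn\Big)^{t+2}.$$

For such a center, Theorem 2.1 and Inequality 1 give

$$Q_{one}(\mathcal C,c)=Q^*+D_\phi(\mu,c)\le Q^*+\frac{\kappa V}{2t}\le\Big(1+\frac\kappa{2t}\Big)Q^*.$$

The $s$ points of smallest divergence from $c$ cost no more than $\mathcal C$ does. With $\lceil3/p\rceil$ trials, the total failure probability is at most $2e^{-3}<1/3$. Each trial and its evaluation take $O(tnd)$ time. □

### 3.4 Centroid sets

**Corollary 3.5.** *For fixed $\epsilon>0$, a randomized algorithm constructs, with probability at least $2/3$, an $\epsilon$-approximate centroid set of size $n^{1/(2\epsilon)+O(1)}$ in time $n^{1/(2\epsilon)+O(1)}d$.*

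*Proof.* Take $t=\lceil1/(2\epsilon)\rceil$, with $j$ and $\delta$ as above, and put $\Lambda=1+2\ln(n)/\delta$. A subset of diameter $\rho>0$ has variance between $\rho^2/(2n)$ and $\rho^2$. So $T=2n\Lambda/\rho^2$ satisfies $\Lambda\le TV\le2n\Lambda$. By Proposition 3.1, one trial with this $T$ serves the subset with probability at least $p=n^{-t-O(1)}$.

Run $\lceil3n/p\rceil$ trials for each nonzero pairwise distance $\rho$, and take a union bound over the $2^n$ subsets. Adding the data points serves the subsets of diameter zero. □

**Note:** The same list can seed Bregman Bubble Clustering [GG06], which covers $s$ points with $k$ clusters. Applying Theorem 2.1 to each optimal cluster shows that some $k$ list points give ratio $1+\kappa\epsilon$.

## 4 Deterministic Improvements to HOCC

Proposition 3.4 is an improvement for large $t$. We now turn to the running time of HOCC itself.

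### 4.1 A sharper dependence on curvature

**Proposition 4.1.** *Let $\alpha>1$, and let $t$ be an integer with*

$$t\ge\frac{\kappa+\alpha-1}{\alpha(\alpha-1)}.$$

*Trying the means of all $t$-tuples of data points gives ratio $\alpha$ in $O(n^{t+1}d)$ time. In particular HOCC, which is the case $t=1$, has ratio at most $1+\sqrt\kappa$.*

*Proof.* Translate so that the optimal cluster $\mathcal C$ has mean 0, and let $V$ be its variance. Put $K=\kappa-1$ and $\psi(y)=D_\phi(y,0)-\|y\|^2$. Then $0\preceq\nabla^2\psi\preceq2KI$, and $\psi$ has average $Q^*-V$ on $\mathcal C$.

For fixed $y$, the function $f(r)=\psi(ry)$ has $f(0)=f'(0)=0$ and $0\le f''\le2K\|y\|^2$. Hence

$$f'(1)^2=2\int_0^1f'f''\le4K\|y\|^2\psi(y),$$

and so $f'(1)\le K\|y\|^2/\alpha+\alpha\psi(y)$. It follows that

$$D_\phi(0,y)=\|y\|^2+f'(1)-\psi(y)\le\Big(1+\frac K\alpha\Big)\|y\|^2+(\alpha-1)\psi(y).$$

Let $y$ be the mean of $t$ independent samples from $\mathcal C$. Then $E\|y\|^2=V/t$, and $E\psi(y)\le Q^*-V$ by convexity. The assumption on $t$ gives $E\,D_\phi(0,y)\le(\alpha-1)Q^*$, and Theorem 2.1 completes the proof. For $t=1$ the assumption reads $(\alpha-1)^2\ge\kappa$. □

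### 4.2 Below factor two for Squared Euclidean distance

For $\kappa=1$, the bound on HOCC above is still 2. We improve it by moving each center slightly toward a second point, taken from a hitting set of neighborhoods. This use of hitting sets comes from approximate shortest path algorithms [ACIM99]. Let $\mathcal W_q(z)$ be the $\min(q,n)$ data points nearest to $z$.

> **Algorithm 2** Pair-HOCC
>
> **Input:** Data $\mathcal X$, cluster size $s$.
> **Output:** A set of $s$ points and a center.
>
> 1. Run HOCC.
> 2. For each $q=2^i\lceil s/2\rceil\le n$ with $i\ge0$, greedily find a set $\mathcal H_q$ of $O((n/q)\log n)$ data points that meets $\mathcal W_q(z)$ for every $z\in\mathcal X$.
> 3. For each such $q$, each $z\in\mathcal X$ and each $m\in\mathcal H_q$, try the center $c=(25z+m)/26$ with its $s$ nearest points in $\mathcal W_{2q}(z)$.
> 4. Return the best solution tried.

**Proposition 4.2.** *For Squared Euclidean distance, Algorithm 2 has ratio at most $1.98$.*

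*Proof.* HOCC is exact when $Q^*=0$. Otherwise normalize so that the optimal cluster $\mathcal C$ has mean 0 and variance 1. If some $x\in\mathcal C$ has $\|x\|^2\le0.98$, HOCC suffices. So assume that $\|x\|^2-0.98$ is positive on $\mathcal C$. Its average is $0.02$.

Call $z\in\mathcal C$ *central* if $\|z\|\le1.24$, and let $\mathcal B_z$ be the set of data points within distance $3.76$ of $z$. For central $z$, this set contains every $x\in\mathcal C$ with $\|x\|\le2.52$, so $|\mathcal B_z|>s/2$. Take a central $z_0$ with the largest such set, and take $q$ with $q\le|\mathcal B_{z_0}|<2q$. Then $\mathcal H_q$ contains a point $m\in\mathcal B_{z_0}$, and $\|m\|\le5$.

The average of $\|c\|^2$ over $z\in\mathcal C$ is $(625+\|m\|^2)/676\le25/26$. Fix $z\in\mathcal C$ with $\|c\|^2\le25/26$. Then $\ell:=\|z-c\|=\|c-m\|/25\le0.24$. Thus $z$ is central, and so $\mathcal B_z\subseteq\mathcal W_{2q}(z)$.

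Replace each $x\in\mathcal C\setminus\mathcal W_{2q}(z)$ by a distinct $x'\in\mathcal W_{2q}(z)\setminus\mathcal C$, which is possible because $2q\ge s$. We have $\|x'-z\|\le\|x-z\|$ and $\|x\|>2.52$. Therefore

$$\|x'-c\|^2-\|x-c\|^2\le4\ell\|x-z\|\le0.96(\|x\|+1.24)\le0.7(\|x\|^2-0.98).$$

The resulting subset of $\mathcal W_{2q}(z)$ costs at most $1+25/26+0.7\cdot0.02<1.98$. □

**Complexity:** Once the distance matrix is computed, each $\|x-c\|^2$ is a fixed linear combination of three squared distances. For each $q$, line 3 handles $O(n^2\log n)$ triples $(z,m,x)$, using linear-time selection. The total time is $O(n^2(d+\log^2n))$.

## 5 Limits on the Exponent

Both lower bounds use random points on a sphere, a classical extremal example for convex hulls (compare [CP88]). Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. For a unit vector $w$ and fixed $a\in(0,1)$, we use the standard estimates

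$$\sigma\{v:\langle v,w\rangle\ge a\}=(1-a^2)^{d/2+o(d)},\qquad\int e^{\lambda\langle v,w\rangle}d\sigma(v)\le e^{\lambda^2/(2d)}. \tag{5}$$

**Lemma 5.1.** *Let $0<\eta'<\eta<1$. There is an integer $s$ such that, for every large $d$, there is a dataset of $n\le(1-\eta^2)^{-d/2}$ unit vectors in $\mathbb R^d$, with $n\to\infty$ as $d\to\infty$, that has the following properties.*

*(a) The mean of every $s$-subset has norm at most $\eta$.*

*(b) There is a set $\mathcal U$ with $\sigma(\mathcal U)\ge1/2$ such that each $v\in\mathcal U$ has $\langle v,x\rangle\le\eta$ on all of $\mathcal X$, and $\langle v,x\rangle\ge\eta'$ on some $s$-subset $\mathcal C_v$.*

The proof is in Appendix A. We write $\mu_v$ for the mean of $\mathcal C_v$.

### 5.1 Centroid sets

**Proposition 5.2.** *For every $\epsilon>0$ there are an integer $s$ and arbitrarily large datasets with the following property. For every distribution of a random center $c$, some $s$-subset with mean $\mu$ and variance $V$ satisfies*

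$$\Pr\big[\|c-\mu\|^2\le\epsilon V\big]\le n^{-1/(e\epsilon)}.$$

*In particular, every $\epsilon$-approximate centroid set for these data has at least $n^{1/(e\epsilon)}$ points.*

*Proof.* Apply Lemma 5.1 with $\eta^2/(1-\eta^2)=e\epsilon$, so that $n\le(1+e\epsilon)^{d/2}$. The set $\mathcal C_v$ has variance at most $1-\eta'^2$, and $\|\mu_v-\eta v\|^2\le2\eta(\eta-\eta')$. A center $c$ that serves $\mathcal C_v$ therefore satisfies

$$\|v-c/\eta\|\le r:=\frac{\sqrt{\epsilon(1-\eta'^2)}+\sqrt{2\eta(\eta-\eta')}}{\eta}.$$

As $\eta'\to\eta$, we have $r^2\to1/e$. Since $\ln(1+e\epsilon)<e\epsilon$, we can fix $\eta'$ so that $\ln(1/r^2)>\ln(1+e\epsilon)/(e\epsilon)$.

The unit vectors within distance $r<1$ of any given point lie in a cap $\{\langle v,w\rangle\ge\sqrt{1-r^2}\}$, which has measure $r^{d+o(d)}$. Averaged over $v\in\mathcal U$, the success probability is thus at most $2r^{d+o(d)}$. This is at most $n^{-1/(e\epsilon)}$ for large $d$. For the last claim, let $c$ be uniform on the centroid set. □

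### 5.2 Arbitrary algorithms

Suppose an algorithm knows $\mathcal X$, $s$ and $\kappa$, and learns about $\phi$ through queries. A query returns the value and all derivatives of $\phi$ at one point. We hide an affine piece inside a smoothed convex function, a device from lower bounds in convex optimization [GN15].

**Proposition 5.3.** *Let $\alpha>1$, and suppose that $R:=\frac{\kappa-1}{\alpha(\alpha-1)}\ge36$. Consider any randomized algorithm that achieves ratio $\alpha$ with probability at least $1/2$ for every smooth $\phi$ with $2I\preceq\nabla^2\phi\preceq2\kappa I$. For arbitrarily large $n$, it makes at least $n^{R/50}$ queries in the worst case.*

*Proof.* Set

$$K=\kappa-1,\quad\eta=\frac3{\sqrt R}\le\frac12,\quad h=6(\alpha-1),\quad\Gamma=\frac h\eta,\quad\omega=\frac{\Gamma^2}{4K}=\frac{\alpha-1}\alpha.$$

Take the data from Lemma 5.1. The constants $\eta-\eta'>0$ and $\xi>0$ will be small, depending only on $\alpha$ and $\kappa$.

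**The divergences.** Let $\Theta$ be the convex set of all $\theta$ with $\|\theta\|\le\Gamma/2$ and $\langle\theta,x_i\rangle\le h$ for every $i$. For $v\in\mathcal U$, define

$$f_0(y)=\max_{\theta\in\Theta}\langle\theta,y\rangle,\qquad f_v(y)=\max\{f_0(y),\ \Gamma\langle v,y\rangle-\xi\}.$$

These functions are convex and $\Gamma$-Lipschitz. They equal $h$ at every data point, by property (b) and because $hx_i\in\Theta$.

For each such function $f$, take its Moreau envelope $y\mapsto\min_z\{f(z)+K\|y-z\|^2\}$. The envelope is convex and $\Gamma$-Lipschitz, has a $2K$-Lipschitz gradient, and lies between $f-\omega$ and $f$. Its minimizer $z$ is a 1-Lipschitz function of $y$. Convolve the envelope with a smooth probability density supported in the ball of radius $\xi/(4\Gamma)$, and add $\|y\|^2$. This gives admissible functions $\phi_0$ and $\phi_v$.

The cost of a set at its mean $\mu$ is the average of $\phi$ on the set minus $\phi(\mu)$. Under $\phi_v$, this cost is within $\omega+2\xi$ of

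$$1-\|\mu\|^2+h-f_v(\mu). \tag{6}$$

**A point reveals few directions.** For a fixed $z$, let $\mathcal U_z=\{v\in\mathcal U:\Gamma\langle v,z\rangle>f_0(z)\}$. We claim that $\sigma(\mathcal U_z)<e^{-d/8}$.

Otherwise, let $\bar v$ be the mean of $\mathcal U_z$. Jensen's inequality and (5) with $\lambda=d/2$ give $e^{d\|\bar v\|/2}\le e^{d/8}e^{d/8}$, so $\|\bar v\|\le1/2$. Together with (b), this shows that $\Gamma\bar v\in\Theta$. But $\langle\Gamma\bar v,z\rangle>f_0(z)$, a contradiction.

Now consider a query $y$, and let $z$ be its minimizer in the envelope of $f_0$. If $v\notin\mathcal U_z$, then $f_v=f_0$ within distance $\xi/(2\Gamma)$ of $z$. Since $f_v\ge f_0$, the two envelopes agree within that distance of $y$. Hence $\phi_v=\phi_0$ near $y$.

**The output.** Suppose the algorithm makes at most $q$ queries. Fix its randomness, run it on $\phi_0$, and let $\mu$ be the mean of its output. For all but a fraction $2(q+1)e^{-d/8}$ of $v\in\mathcal U$, the run on $\phi_v$ is identical and $v\notin\mathcal U_\mu$. For these $v$, property (a) gives $f_v(\mu)=f_0(\mu)\le\Gamma\eta/2=h/2$. By (6), the output costs at least

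$$1-\eta^2+h/2-\omega-2\xi,$$

whereas $\mathcal C_v$ costs at most

$$1-\eta'^2+\Gamma(\eta-\eta')+\omega+3\xi .$$

Our parameters satisfy

$$1-\eta^2+h/2-\omega>1-\eta^2+2(\alpha-1)\ge\alpha(1-\eta^2+\omega).$$

So the ratio exceeds $\alpha$ once $\xi$ and $\eta-\eta'$ are small.

Success with probability $1/2$ therefore requires $q+1\ge e^{d/8}/4$. Since $\ln n\le\frac23\eta^2d=6d/R$, this gives $q\ge n^{R/50}$ for large $d$. □

**Note:** For $\kappa\ge2$, Proposition 4.1 applies with some $t\le2R+2$. Together with Proposition 5.3 and the time needed to read the data, this shows that the best exponent of $n$ in the oracle model is $\Theta(1+R)$. In this model, a constant factor in the exponent is the only kind of improvement over sampling that is possible as $\epsilon\to0$.

## 6 Concluding Remarks

A soft mean around a noisy seed can replace about half of the samples in Maurey's argument. This halves the leading term of the exponent for One Class Clustering, for every Bregman divergence of bounded curvature and with the cluster size met exactly.

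Some questions remain open. The best constant in the exponent for centroid sets lies between $1/e$ and $1/2$, and we have not determined it. Soft-HOCC is randomized, and we do not have a deterministic version with the same exponent. Finally, Proposition 5.3 says nothing about Squared Euclidean distance, where an algorithm that avoids centroid sets might be faster.

## A Proof of Lemma 5.1

*Proof.* Choose $\eta'<\eta_0<\eta_1<\eta$, and draw $n=\lceil(1-\eta_0^2)^{-d/2}\rceil$ independent points from $\sigma$.

Fix a unit vector $v$. By (5), the expected number of points with $\langle v,x\rangle\ge\eta'$ tends to infinity, and the expected number with $\langle v,x\rangle>\eta$ tends to zero. Both counts are binomial. So for any fixed $s$, the vector $v$ meets the conditions in (b) with probability $1-o(1)$. Averaging over $v$ shows that (b) holds with probability $1-o(1)$.

For (a), recall that $\langle v,x\rangle$ has density $c_d(1-a^2)^{(d-3)/2}$ on $[-1,1]$, where $c_d=O(\sqrt d)$. Since $\ln(1-a^2)$ is concave, the joint density of $s$ such values with average $\bar a$ is at most $c_d^s(1-\bar a^2)^{s(d-3)/2}$. A fixed $s$-subset with mean $\mu$ therefore satisfies

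$$\Pr[\langle v,\mu\rangle\ge\eta_1]\le(2c_d)^s(1-\eta_1^2)^{s(d-3)/2}.$$

Take a net of at most $A^d$ unit vectors such that every vector $\mu$ has $\langle v,\mu\rangle\ge(\eta_1/\eta)\|\mu\|$ for some $v$ in the net. Here $A$ depends only on $\eta_1/\eta$. A union bound over the net and over at most $n^s$ subsets shows that (a) fails with probability at most

$$\exp\left(d\ln A-\frac{sd}2\ln\frac{1-\eta_0^2}{1-\eta_1^2}+o(d)\right).$$

This tends to zero when $s$ is a sufficiently large constant. □
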